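\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\bz}{\boldsymbol{0}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Sliding Mode Attitude Maneuver Control with Unknown Inertia and Bounded Torque: A Sharp Worst-Case Condition for Avoiding Unwinding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
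This paper studies how far a rigid spacecraft has to turn in order to come to rest at a fixed desired attitude. The state is measured exactly, the inertia matrix is constant but entirely unknown, and the norms of the control and disturbance torques have known bounds $U$ and $D<U$. A sliding mode law is constructed whose reference speed grows only while the applied torque is unsaturated. With solutions taken in the equivalent-control sense, it completes every rest-to-rest maneuver in finite time along an exactly shortest path. From an initial error angle $\theta_0$ and kinetic energy $E_0$, the total rotation is at most $\min\{\theta_0+2B,\pi+B\}$, where $B=E_0/(U-D)$. Unwinding, meaning a total rotation above $\pi$, can be excluded for all inertia matrices, disturbances and initial states with given $\theta_0$ and $B$ if and only if $\theta_0+2B\le\pi$. When $U>3D$, the same rotation guarantees hold for the Filippov solutions of a relay law. A sufficiently thin boundary layer of width $\mu$ retains them during the maneuver up to $O(\mu)$, with constants that depend on the inertia.
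\end{abstract}

\section{Introduction}

A spacecraft that is retargeted should reach its new attitude without turning farther than necessary. This is hard to guarantee when the actuators saturate and the mass distribution is unknown, as it may be after a docking or a capture. A feedback law can even make the spacecraft turn through more than $\pi$ although a shorter rotation is available. This behavior is called unwinding, and its topological origin is explained in~\cite{bhat}.

Sliding mode control is a standard way to reject disturbances in attitude maneuvers. A design in modified Rodrigues parameters (MRPs) was given in~\cite{crassidis}, and sliding surfaces that respect the geometry of rotations were developed in~\cite{gomez,lopez,barman}. Saturated laws for disturbed spacecraft were studied in~\cite{boskovic,wallsgrove}. Unwinding has also been treated by hybrid switching~\cite{mayhew,gui} and, for unknown inertia, by adaptive control with a barrier function~\cite{shao}. These results concern stability and convergence, and are not aimed at a sharp bound on the angle traveled.

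Dong, Wu and Zhang~\cite{source} addressed the transient itself. Their main theorem \cite[Theorem~4]{source} states that the sliding surface is reached in finite time, and that meanwhile the rotation angle moves monotonically toward the nearer equilibrium. It assumes a start from rest, a known inertia matrix, no torque limit and an initial angle other than $\pi$, and its proof treats the Euler axis as fixed. Related work by the same group covers quaternions with inertia uncertainty~\cite{dongtac}, two MRP sets~\cite{dongaut}, and boundary layers~\cite{dongaut,dongtaes}.

Exactly shortest, or eigenaxis, rotations were obtained with model knowledge in~\cite{wie}. Cong, Liu and Chen~\cite{cong} obtained them under disturbances and parameter variation, by a time-varying sliding surface with no reaching phase. That approach needs a switching gain that dominates the uncertainty. To our knowledge, no earlier result gives a shortest rotation with limited torque when no bound on the inertia is available, or a sharp condition for avoiding unwinding when the spacecraft is initially rotating.

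In this paper, both questions are answered for a fixed desired attitude, exact state measurement, and known norm bounds $U>D$ on the control and the disturbance. First, a switching function is constructed, and it is shown that a speed acquired on the sliding surface over a short arc can always be removed over the rest of the path (Theorem~\ref{th:surface}). Second, a law that uses no information on the inertia is proved to perform every rest-to-rest maneuver along a shortest path, and to bound the total rotation from every other initial state (Theorem~\ref{th:main}). Its solutions are understood in the equivalent-control sense. Third, lower bounds show that the resulting condition for avoiding unwinding cannot be relaxed in the worst case (Theorem~\ref{th:lower} and Corollary~\ref{cor}). Finally, a boundary layer implementation is shown to be accurate to first order for each fixed inertia, and an exact relay version is given for $U>3D$ (Theorems~\ref{th:layer} and~\ref{th:relay}).

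Two ingredients come from earlier work. One is a sliding surface that passes through the initial state, as in~\cite{cong}. The other is the online slowing of a reference when the torque nears its limit, which goes back to Dahl and Nielsen~\cite{dahl}; see also~\cite{arai,pham}. What is added here is a speed law and a stopping rule that keep the path exact for every inertia matrix, together with the upper and lower bounds on the total rotation.

Vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, and $I_3$ is the identity matrix. The matrix $\by^\times$ represents the cross product with $\by$. The extreme eigenvalues of the inertia matrix are $\lambda_{\min}$ and $\lambda_{\max}$. The set $\operatorname{Sgn}(\bs)$ is $\{\bs/\|\bs\|\}$ for $\bs\ne\bz$ and the closed unit ball for $\bs=\bz$. Relations involving time derivatives hold almost everywhere.

\section{Mathematical Model}

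\subsection{Attitude error kinematics and dynamics}

Let $R\in SO(3)$ be the attitude of the body frame relative to the fixed desired frame, and let $\bw$ be the angular velocity in the body frame. Then
\begin{equation}\label{model}
\dot R=R\bw^\times,\qquad J\dot\bw=-\bw^\times J\bw+\bu+\bd .
\end{equation}
The inertia matrix $J$ is constant, symmetric and positive definite, and is otherwise arbitrary. The control $\bu$ and the disturbance $\bd$ are measurable and satisfy
\begin{equation}\label{bounds}
\|\bu\|\le U,\qquad \|\bd\|\le D,\qquad 0\le D<U .
\end{equation}
The last inequality is needed, since otherwise $\bd=-\bu$ is admissible.

Every $R$ can be written as $\exp(\theta\be^\times)$, with a unit Euler axis $\be$ and an angle $\theta=\theta(R)\in[0,\pi]$. The function $\dist(P,Q)=\theta(P^\T Q)$ is the bi-invariant Riemannian distance on $SO(3)$. In this metric a trajectory of~\eqref{model} has speed $\|\bw\|$, and shortest paths are rotations about a fixed axis.

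The MRP vector of a rotation is $\bsig=\be\tan(\theta/4)$. While $\|\bsig\|<1$, its derivative is $M(\bsig)$ times the body angular velocity of that rotation~\cite{shuster}, where
\[
M(\bsig)=\tfrac14\left[(1-\|\bsig\|^2)I_3+2\bsig^\times+2\bsig\bsig^\T\right].
\]
In particular, $\bsig^\T M(\bsig)=\frac14(1+\|\bsig\|^2)\bsig^\T$.

\subsection{Unwinding phenomenon}

In~\cite{source}, unwinding means that the spacecraft turns through more than $\pi$ on its way to the desired attitude. To apply this notion when the axis may move, define the \emph{total rotation}
\[
\Lambda(t)=\int_0^t\|\bw(\tau)\|\,\mathrm d\tau,\qquad \Lambda=\Lambda(\infty).
\]
A trajectory converging to $(I_3,\bz)$ is called \emph{unwinding-free} if $\Lambda\le\pi$. Put
\[
\theta_0=\theta(R(0)),\quad E_0=\tfrac12\bw(0)^\T J\bw(0),\quad B=\frac{E_0}{U-D}.
\]
Every converging trajectory has $\Lambda\ge\theta_0$. Equality forces a monotone rotation about a fixed axis, so it is stronger than monotonicity of $\theta(R(t))$.

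\subsection{Control objective}

The controller knows $U$ and $D$, measures $R$ and $\bw$, and has access to its own output $\bu$. It must bring the state to $(I_3,\bz)$ in finite time and keep it there, with
\begin{equation}\label{goal}
\Lambda\le\bar\Lambda:=\min\{\theta_0+2B,\ \pi+B\}.
\end{equation}
Note that $\bar\Lambda=\theta_0$ for a start from rest, and that $\bar\Lambda\le\pi$ exactly when $\theta_0+2B\le\pi$.

\section{Controller Design Methods}

The maneuver consists of braking, a short acceleration along the Euler axis, and a uniform deceleration. Subsection~\ref{ss:lem} gives two estimates, Subsection~\ref{ss:sw} studies the motion on the sliding surface, and Subsection~\ref{ss:law} presents the control law. Sharpness and implementation are treated afterwards. Throughout, $\alpha>0$ and $\gamma>0$ are arbitrary, and
\begin{equation}\label{const}
m=\frac{U-D}{2},\qquad 0<c\le\bar c:=\frac{U-D}{14(U+D)} .
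\end{equation}
The number $\mu\ge0$ is the width of a boundary layer, and $\mu=0$ gives the ideal law.

\subsection{Some lemmas}\label{ss:lem}

\begin{lemma}\label{lem:brake}
Let $t_0\ge0$ be the first time at which $\|\bw\|\le\mu$, and let $\bu=-U\bw/\|\bw\|$ before $t_0$. Then
\[
t_0\le T_0:=\frac{\sqrt{2\lambda_{\max}E_0}}{U-D},\qquad
\Lambda(t_0)+\theta(R(t_0))\le\bar\Lambda .
\]
\end{lemma}

\begin{proof}
Before $t_0$, the energy $E=\frac12\bw^\T J\bw$ satisfies
\[
\dot E=\bw^\T(\bu+\bd)\le-(U-D)\|\bw\| .
\]
Since $\|\bw\|\ge\sqrt{2E/\lambda_{\max}}$, the quantity $\sqrt{2E}$ decreases at a rate of at least $(U-D)/\sqrt{\lambda_{\max}}$. This bounds $t_0$. Integration gives $\Lambda(t_0)\le B$, and hence $\theta(R(t_0))\le\min\{\theta_0+B,\pi\}$.
\end{proof}

For a unit vector $\be$, define
\[
j=\|J\be\|,\qquad \bL(v,a)=v^2\be^\times J\be-aJ\be .
\]
By~\eqref{model}, the motion $\bw=-v\be$ requires the net torque $\bu+\bd=\bL(v,\dot v)$. The two terms of $\bL$ are orthogonal, so
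\begin{equation}\label{orth}
j|a|\le\|\bL(v,a)\|\le j\sqrt{v^4+a^2}.
\end{equation}
The same unknown $j$ appears in both bounds, which is what allows the inertia to be eliminated.

\begin{lemma}\label{lem:load}
Let $0<\Theta\le\pi$ and $j\bar v^2\le2.1(U+D)c\Theta$. Then $\|\bL(v,a)\|\le0.96m$ whenever $0\le v\le\bar v$ and $|a|\le\bar v^2/(2(1-c)\Theta)$.
\end{lemma}

\begin{proof}
By~\eqref{orth},
\[
\|\bL(v,a)\|\le1.05(U+D)c\sqrt{4\Theta^2+(1-c)^{-2}} .
\]
As $c\le1/14$, the square root is less than $6.38$. Also $(U+D)c\le m/7$, and $1.05\cdot6.38/7<0.96$.
\end{proof}

\subsection{Switching function}\label{ss:sw}

Let $t_0$ be as in Lemma~\ref{lem:brake}. At $t_0$ the controller stores the angle $\Theta=\theta(R(t_0))$ and an Euler axis $\be$ of $R(t_0)$. Either axis may be chosen when $\Theta=\pi$. If $\theta(R(t_0))\le\mu$, it stores $\Theta=0$ and any unit vector instead. For $t\ge t_0$, the reference attitude is
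\[
R_{\mathrm r}=\exp\big((\Theta-x)\be^\times\big),\quad \dot x=v,\quad x(t_0)=v(t_0)=0 .
\]
Let $\bsig$ be the MRP vector of $Q=R_{\mathrm r}^\T R$. The switching function is
\begin{equation}\label{s}
\bs=\begin{cases}\bw,&t<t_0,\\ \bw+v\be+\alpha\bsig,&t\ge t_0 .\end{cases}
\end{equation}

The speed $v$ is an absolutely continuous dynamic parameter. If $\Theta>0$, it is nondecreasing during an \emph{acceleration phase} $[t_0,t_1]$ in which $x\le c\Theta$. The rule for this phase is given later. With $x_1=x(t_1)$ and $v_1=v(t_1)>0$, we then set
\begin{equation}\label{dec}
\dot v=-\frac{v_1^2}{2(\Theta-x_1)}\quad\text{until}\quad t_2=t_1+\frac{2(\Theta-x_1)}{v_1}.
\end{equation}
Thus $v(t_2)=0$ and $x(t_2)=\Theta$. After $t_2$ we keep $v=0$, so that $R_{\mathrm r}=I_3$. If $\Theta=0$, we put $t_1=t_2=t_0$.

\begin{lemma}\label{lem:err}
On any interval $[t_0,t]$ on which $\|\bsig\|<1$,
\begin{gather}
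J\dot\bs=\bu+\bd-\bL(v,\dot v)+\bDel,\label{sdot}\\
\|\bsig(t)\|\le\max\Big\{\|\bsig(t_0)\|,\ \alpha^{-1}\sup_{[t_0,t]}\|\bs\|\Big\}.\label{sigma}
\end{gather}
When $\|\bs\|\le1$, the remainder satisfies $\|\bDel\|\le C(\|\bs\|+\|\bsig\|)$, where $C$ depends only on $J$, $\alpha$ and an upper bound for $v$.
\end{lemma}

\begin{proof}
Differentiation gives $\dot Q=Q(\bw+vQ^\T\be)^\times$. Hence
\[
\dot\bsig=M(\bsig)\big[\bs-\alpha\bsig+v(Q^\T-I_3)\be\big].
\]
Because $Q\bsig=\bsig$,
\[
\bsig^\T\dot\bsig=\tfrac14(1+\|\bsig\|^2)\big(\bsig^\T\bs-\alpha\|\bsig\|^2\big).
\]
This is negative when $\|\bsig\|>\|\bs\|/\alpha$, which proves~\eqref{sigma}. Equation~\eqref{sdot} holds with
\[
\bDel=v^2\be^\times J\be-\bw^\times J\bw+\alpha J\dot\bsig .
\]
The bound on $\bDel$ follows from $\bw=-v\be+\bs-\alpha\bsig$ and $\|(Q^\T-I_3)\be\|\le\theta(Q)\le4\|\bsig\|$.
\end{proof}

The next theorem describes the sliding motion. Its last part says that a completed acceleration phase guarantees enough torque for the rest of the maneuver.

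\begin{theorem}\label{th:surface}
Let $\mu=0$, and consider a trajectory of~\eqref{model}--\eqref{bounds} with $\bs=\bz$ on $[t_0,t^*]$. The following statements hold for every $J$.

(i) On $[t_0,t^*]$, $R=R_{\mathrm r}$ and $\bw=-v\be$. Thus the axis is fixed and $\theta(R)=\Theta-x$ is nonincreasing.

(ii) At all times $t\le t^*$ of the acceleration phase, $jv^2\le2(U+D)x$ and $\|\bL(v,0)\|\le0.96m$.

(iii) If $t_1\le t^*$, then $\|\bL(v,\dot v)\|\le0.96m$ for almost all $t>t_1$, including those beyond $t^*$.
\end{theorem}

\begin{proof}
Since $\bsig(t_0)=\bz$, inequality~\eqref{sigma} and continuity give $\bsig=\bz$ on $[t_0,t^*]$. This proves (i). If $\Theta=0$, then $v\equiv0$ and nothing more is needed.

Let $\Theta>0$. By (i), $\bu+\bd=\bL(v,\dot v)$, so~\eqref{orth} yields $j\dot v\le U+D$. Multiplying by $v=\dot x\ge0$ and integrating, we obtain
\[
jv^2\le2(U+D)x\le2(U+D)c\Theta
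\]
in the acceleration phase. Lemma~\ref{lem:load} with $\bar v=v(t)$ gives (ii). After $t_1$, we have $0\le v\le v_1$ and, by~\eqref{dec}, $|\dot v|\le v_1^2/(2(1-c)\Theta)$. Lemma~\ref{lem:load} with $\bar v=v_1$ gives (iii).
\end{proof}

\subsection{Unwinding-free sliding mode control law}\label{ss:law}

It remains to accelerate without leaving the sliding surface. No speed profile fixed in advance can do this, since a heavy enough spacecraft cannot follow it. We therefore let the unused torque drive the speed. With $\mu=0$, the law is
\begin{align}
\bu&\in-U\operatorname{Sgn}(\bs),\label{law}\\
\gamma\dot v&=U-\|\bu\|^2/U\qquad(t_0\le t<t_1),\label{gov}
\end{align}
where $t_1$ is the first time at which $x=c\Theta$. After $t_1$, the speed follows~\eqref{dec}.

A \emph{solution} consists of locally absolutely continuous states and a measurable torque $\bu$ that satisfy these relations and~\eqref{model} almost everywhere. The same $\bu$ enters~\eqref{model} and~\eqref{gov}, so on the sliding surface it is the equivalent control~\cite{utkin}.

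\begin{theorem}\label{th:main}
Consider~\eqref{model}--\eqref{bounds} under the law~\eqref{law}--\eqref{gov}. For every $J$, every initial state and every disturbance, there is exactly one solution on $[0,\infty)$ once the stored axis is chosen. It has the following properties.

(i) The sliding surface is reached at $t_0\le T_0$ and is never left.

(ii) After $t_0$, the spacecraft rotates monotonically about the fixed axis $\be$. Moreover, $(R,\bw)=(I_3,\bz)$ for all $t\ge t_2$, where
\begin{equation}\label{time}
t_2-t_0\le T_{\mathrm s}:=2\sqrt{\frac{(j+\gamma)\Theta}{c(U-D)}} .
\end{equation}

(iii) The bound~\eqref{goal} holds. In particular, $\Lambda=\theta_0$ if $\bw(0)=\bz$, and the maneuver is unwinding-free if $\theta_0+2B\le\pi$.
\end{theorem}

\begin{proof}
Before $t_0$, the closed loop is locally Lipschitz in the state and its energy decreases. The solution therefore exists and is unique up to $t_0$, and Lemma~\ref{lem:brake} applies. By construction, $\bs(t_0)=\bz$.

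\emph{Step 1: every solution stays on the surface.} Suppose that $[t_0,t^*]$ is the largest interval on which $\bs=\bz$, and that the solution continues past $t^*$. Theorem~\ref{th:surface} gives $\bsig(t^*)=\bz$. By Lemma~\ref{lem:err}, $\|\bDel\|\le0.02m$ on some interval $(t^*,t^*+\delta)$.

We claim that, for small $\delta$, $\|\bL(v,\dot v)\|\le0.98m$ at almost every time of this interval at which $\bs\ne\bz$. If $t^*\ge t_1$, this follows from Theorem~\ref{th:surface}(iii). Otherwise~\eqref{gov} is in force. Then $\bs\ne\bz$ implies $\|\bu\|=U$ and hence $\dot v=0$, so the claim follows from Theorem~\ref{th:surface}(ii) and the continuity of $v$.

Let $V=\frac12\bs^\T J\bs$. By~\eqref{sdot},
\begin{equation}\label{Vdot}
\dot V\le-\big(U-D-\|\bL(v,\dot v)\|-\|\bDel\|\big)\|\bs\|\le0
\end{equation}
where $\bs\ne\bz$, while $\dot V=\bs^\T J\dot\bs=0$ where $\bs=\bz$. Since $V(t^*)=0$, we get $\bs=\bz$ beyond $t^*$, a contradiction.

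\emph{Step 2: the sliding solution exists and is unique.} Let $\Theta>0$. On the surface,
\[
\bu=-(aJ\be+\by),\quad a=\dot v,\quad \by=\bd-v^2\be^\times J\be .
\]
Thus~\eqref{gov} becomes
\[
\|aJ\be+\by\|^2+\gamma Ua-U^2=0 .
\]
For $\|\by\|<U$, this quadratic has one negative root and one positive root $a(\by)$, which is smooth in $\by$. The negative root is excluded by $\|\bu\|\le U$. On the domain $v^2\|\be^\times J\be\|<U-D$, the acceleration phase is therefore governed by
\[
\dot v=a\big(\bd(t)-v^2\be^\times J\be\big),\qquad v(t_0)=0 .
\]
The right side is bounded, measurable in $t$, and locally Lipschitz in $v$ uniformly in $t$. Hence there is a unique maximal solution. Together with $R=R_{\mathrm r}$ and $\bw=-v\be$, it solves the closed loop, because $a>0$ implies $\|\bu\|<U$. By Theorem~\ref{th:surface}(ii), $v$ stays in a compact subset of the domain as long as $x\le c\Theta$, and $\|\by\|\le D+m=U-m$. Consequently,
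\[
\gamma a=\frac{U^2-\|\bu\|^2}{U}\ge U-\|\bu\|\ge m-ja,
\]
that is,
\begin{equation}\label{a0}
\dot v\ge a_0:=\frac{m}{j+\gamma}.
\end{equation}
So $t_1$ is finite and $v_1>0$. After $t_1$, and also when $\Theta=0$, the speed is prescribed and sliding requires $\bu=\bL(v,\dot v)-\bd$. This torque has norm less than $U$ by Theorem~\ref{th:surface}(iii). Existence, uniqueness and (i) follow.

\emph{Step 3: duration and total rotation.} For $\Theta>0$, put $A=\sqrt{2a_0c\Theta}$. From~\eqref{a0}, $t_1-t_0\le2c\Theta/A$ and $v_1\ge A$. Then~\eqref{dec} gives $t_2-t_0\le2\Theta/A=T_{\mathrm s}$. With Theorem~\ref{th:surface}(i), this proves (ii). Finally, $\Lambda=\Lambda(t_0)+\Theta$, so (iii) follows from Lemma~\ref{lem:brake}.
\end{proof}

\begin{remark}
For a start from rest, Theorem~\ref{th:main} gives both conclusions of \cite[Theorem~4]{source} for the new law, with limited torque and without inertia data. The case $\theta_0=\pi$ is included, the target is reached in finite time, and the constancy of the Euler axis is proved rather than assumed.
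\end{remark}

\begin{remark}
Any rest-to-rest maneuver with $\Lambda=\theta_0$ has $|\dot v|\le(U+D)/j$ by~\eqref{orth}, so it lasts at least $2\sqrt{j\theta_0/(U+D)}$. With $c=\bar c$, the bound~\eqref{time} exceeds this by the factor $\sqrt{14(1+\gamma/j)}\,(U+D)/(U-D)$. The factor is about $3.74$ when $D\ll U$ and $\gamma\ll j$.
\end{remark}

\subsection{Sharpness of the rotation bound}

The next result concerns arbitrary torque histories. It therefore applies even to controllers that know the inertia.

\begin{theorem}\label{th:lower}
Consider the trajectories of~\eqref{model}--\eqref{bounds} that converge to $(I_3,\bz)$.

(i) For every $J$ and every initial state, if $\bd=D\bw/\|\bw\|$ until $\bw$ first vanishes, then $\Lambda\ge\max\{\theta_0,B\}$.

(ii) Let $\theta_0\in[0,\pi]$, $B>0$ and $\delta>0$ be given. There are an axisymmetric inertia matrix, an initial state with these values of $\theta_0$ and $B$, and a constant disturbance for which every such trajectory has $\Lambda\ge B$. If $B\le\pi$ or $\theta_0=\pi$, they can be chosen so that also $\Lambda\ge\bar\Lambda-\delta$.
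\end{theorem}

\begin{proof}
In case (i), $\dot E\ge-(U-D)\|\bw\|$ until $E$ first vanishes, or for all time if it never does. Since $E\to0$, integration gives $\Lambda\ge B$. The bound $\Lambda\ge\theta_0$ always holds.

For (ii), we use a slender body spinning about its long axis. Let
\[
J=\operatorname{diag}(\varepsilon,1,1),\quad \bn=[1\ 0\ 0]^\T,\quad \bd=D\bn,
\]
with $0<\varepsilon\le1$. These principal moments satisfy the triangle inequalities. Take $\bw(0)=\Omega\bn$ with $\Omega>0$ and $\varepsilon\Omega^2/2=(U-D)B$.

Write $\bw=\omega_1\bn+\bw_\perp$ with $\bw_\perp\perp\bn$. The term $\bw^\times J\bw=-(1-\varepsilon)\omega_1\bw^\times\bn$ is orthogonal to both $\bn$ and $\bw_\perp$. Hence, for every admissible torque,
\[
\varepsilon\dot\omega_1\ge-(U-D),\qquad \|\bw_\perp(t)\|\le Ut .
\]
Put $\tau=\varepsilon\Omega/(U-D)$ and $\psi(t)=\int_0^t\omega_1$. On $[0,\tau]$ we have $\omega_1\ge\Omega(1-t/\tau)$, so $\psi(\tau)\ge B$. Choose $t'\le\tau$ with $\psi(t')=B$. Then $\Lambda(t')\ge B$.

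The curve $R\exp(-\psi\bn^\times)$ has speed $\|\bw_\perp\|$. By bi-invariance, $P=R(0)\exp(B\bn^\times)$ satisfies
\[
\dist(R(t'),P)\le\frac{U\tau^2}{2}=\frac{\varepsilon BU}{U-D}.
\]
After $t'$ the spacecraft must still turn through at least $\theta(R(t'))$. Therefore
\begin{equation}\label{rod}
\Lambda\ge B+\theta(P)-\frac{\varepsilon BU}{U-D}.
\end{equation}

It remains to choose the axis $\bn_0$ in $R(0)=\exp(\theta_0\bn_0^\times)$. Quaternion multiplication gives $\cos(\theta(P)/2)=|f(\bn_0)|$, where
\[
f(\bn_0)=\cos\frac{\theta_0}{2}\cos\frac B2-\bn_0^\T\bn\,\sin\frac{\theta_0}{2}\sin\frac B2 .
\]
If $\theta_0+B\le\pi$, the choice $\bn_0=\bn$ gives $\theta(P)=\theta_0+B$. If $\theta_0+B>\pi$ and $B\le\pi$, then $f(\bn)<0\le f(-\bn)$, so $f$ vanishes at some unit vector. If $\theta_0=\pi$, then $f$ vanishes for $\bn_0\perp\bn$. In each case we obtain $\theta(P)=\min\{\theta_0+B,\pi\}$, and~\eqref{rod} with small $\varepsilon$ completes the proof.
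\end{proof}

\begin{corollary}\label{cor}
Let $\theta_0\in[0,\pi]$ and $B\ge0$. Under~\eqref{bounds}, there is a law that is convergent and unwinding-free for all inertia matrices, disturbances and initial states with these values if and only if
\[
\theta_0+2B\le\pi .
\]
The single law~\eqref{law}--\eqref{gov} works in all these cases. The condition remains necessary if $J$ and $\bd$ are known in advance.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{th:main}(iii). Suppose that $\theta_0+2B>\pi$. Then $B>0$ and $\bar\Lambda>\pi$. Theorem~\ref{th:lower}(ii) forces $\Lambda\ge B>\pi$ if $B>\pi$, and $\Lambda\ge\bar\Lambda-\delta>\pi$ for small $\delta$ otherwise.
\end{proof}

\begin{remark}
The corollary is a worst-case statement, and a particular spacecraft may avoid unwinding from other states as well. For each individual $J$ and initial state, $\bar\Lambda$ exceeds the lower bound of Theorem~\ref{th:lower}(i) by at most $\pi$, and by at most a factor of three.
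\end{remark}

\subsection{Boundary layer and relay implementations}

The speed law~\eqref{gov} cannot be combined with a chattering relay, for which $\|\bu\|=U$ at all times. It is meant to be implemented with
\begin{equation}\label{layer}
\bu=-\frac{U\bs}{\max\{\|\bs\|,\mu\}},\qquad \mu>0 .
\end{equation}
Then $\bu$ is a Lipschitz function of $\bs$, and each phase is an ordinary differential equation with unique solutions while $\|\bsig\|<1$.

\begin{theorem}\label{th:layer}
Replace~\eqref{law} by~\eqref{layer}. There are $\mu_0,C>0$, depending only on $J,U,D,\alpha,\gamma,c$, such that for $0<\mu\le\mu_0$, every initial state and every disturbance, the solution exists on $[0,\infty)$ and has the following properties.

(i) $\dist(R,R_{\mathrm r})+\|\bw+v\be\|\le C\mu$ for all $t\ge t_0$. In particular, $\theta(R)+\|\bw\|\le C\mu$ for all $t\ge t_2$.

(ii) $t_2\le T_0+T_{\mathrm s}+C\mu$ and $\Lambda(t_2)\le\bar\Lambda+C\mu$.
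\end{theorem}

\begin{proof}
Below, $C$ denotes various constants with the stated dependence, and $\mu$ is small. Lemma~\ref{lem:brake} applies up to $t_0$. At that time, $\|\bsig\|\le\mu$ and $\|\bs\|\le(1+\alpha)\mu$.

To prove (i), put $K=(1+\alpha)\sqrt{\lambda_{\max}/\lambda_{\min}}$. Consider the maximal interval starting at $t_0$ on which $\|\bs\|<2K\mu$ and $\|\bsig\|<1$. In the acceleration phase $0\le\dot v\le U/\gamma$, so $v^2\le2Uc\Theta/\gamma$ in all phases. Lemma~\ref{lem:err} then gives $\|\bsig\|\le C\mu$ and $\|\bDel\|\le C\mu\le0.04m$.

Suppose that $\Theta>0$, which means $\Theta>\mu$. Let $\xi=(J\be)^\T J\bs/j$, so that $|\xi|\le C\mu$. The component of~\eqref{sdot} along $J\be$ gives
\[
j\dot v\le\dot\xi+U+D+C\mu .
\]
Since $\dot v\ge0$ in the acceleration phase,
\[
\int_{t_0}^t v\dot\xi=v(t)\xi(t)-\int_{t_0}^t\dot v\xi\le C\mu v(t).
\]
Also $\mu v\le C\mu\sqrt\Theta\le C\sqrt\mu\,\Theta$. Multiplying the bound on $j\dot v$ by $v$ and integrating, we find
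\[
jv^2\le2(U+D)x+C\mu(x+v)\le2.1(U+D)c\Theta .
\]
By Lemma~\ref{lem:load}, $\|\bL(v,0)\|\le0.96m$ in the acceleration phase and $\|\bL(v,\dot v)\|\le0.96m$ afterwards. If $\Theta=0$, then $\bL=\bz$.

When $\|\bs\|\ge\mu$, the torque is saturated, and $\dot v=0$ in the acceleration phase. Thus, in every phase, $\dot V\le-m\|\bs\|$ whenever $\|\bs\|\ge\mu$. It follows that $V\le\frac12\lambda_{\max}(1+\alpha)^2\mu^2$, and hence $\|\bs\|\le K\mu$. The maximal interval is therefore unbounded, and (i) is proved.

For (ii), only $\Theta>\mu$ needs attention. Put $r=\|\bu\|/U$. In the acceleration phase, $\gamma\dot v=U(1-r^2)$, and~\eqref{sdot} gives
\[
\dot V\le\|\bs\|\big(U(1-r)-m+j\dot v\big).
\]
If $r<1$, then $\|\bs\|=\mu r$, and since $m\le U$,
\begin{align*}
\dot V/\mu&\le(1-r)(rU+m)+rj\dot v-m\\
&\le(j+\gamma)\dot v-m .
\end{align*}
The final bound also holds if $r=1$, because then $\dot v=0$ and $\|\bs\|\ge\mu$. As $0\le V\le C\mu^2$, any two times $t'\le t''$ of this phase satisfy
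\begin{equation}\label{progress}
v(t'')-v(t')\ge a_0(t''-t')-C\mu ,
\end{equation}
with $a_0$ from~\eqref{a0}.

Let $A=\sqrt{2a_0c\Theta}$. Taking $t'=t_0$ in~\eqref{progress}, using $v\ge0$ and integrating, we get $t_1-t_0\le2c\Theta/A+C\mu$. Taking $t''=t_1$ and integrating over $t'$, we get $c\Theta\le(v_1+C\mu)^2/(2a_0)$. Thus $v_1\ge A-C\mu\ge A/2$, where the last step uses $\Theta>\mu$. Since $\Theta/A^2$ is bounded,
\[
t_2-t_1=\frac{2(1-c)\Theta}{v_1}\le\frac{2(1-c)\Theta}{A}+C\mu .
\]
Hence $t_2-t_0\le T_{\mathrm s}+C\mu\le C$. Finally, $\|\bw\|\le v+C\mu$ gives $\Lambda(t_2)\le\Lambda(t_0)+\Theta+C\mu$, and Lemma~\ref{lem:brake} yields (ii).
\end{proof}

With a larger torque margin, the exact result can be obtained from the integral of the torque alone. Let $U>3D$. Choose $k>0$, $\beta>0$, $\bar U>D$ and $c\in(0,\bar c]$ such that
\begin{equation}\label{relaycond}
(1+\beta)(1+2\pi c)(\bar U+D)<U-D .
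\end{equation}
This is possible because the left side tends to $2D$ as $\beta,c\to0$ and $\bar U\to D$. In the acceleration phase, use
\begin{equation}\label{relay}
v=k(t-t_0)^{1+\beta},
\end{equation}
and let $t_1$ be the first time $t>t_0$ at which
\begin{equation}\label{trigger}
x\ge c\Theta\quad\text{or}\quad\Big\|\int_{t_0}^t\bu\,\mathrm d\tau\Big\|\ge\bar U(t-t_0).
\end{equation}
In each phase the closed loop is now affine in $\bu$, so its solutions under~\eqref{law} are the usual Filippov solutions~\cite{filippov}.

\begin{theorem}\label{th:relay}
Let $U>3D$ and $\mu=0$, and replace~\eqref{gov} by~\eqref{relay}--\eqref{trigger}, with parameters satisfying~\eqref{relaycond}. Then all conclusions of Theorem~\ref{th:main} hold for Filippov solutions, with the estimate~\eqref{time} replaced by $t_2<\infty$.
\end{theorem}

\begin{proof}
Only the acceleration phase has changed. Assume $\Theta>0$ and shift time so that $t_0=0$. Consider the sliding trajectory generated by~\eqref{relay}, with $\bu=\bL(v,\dot v)-\bd$. As $t\to0$, $\bL(v,\dot v)\to\bz$ and $\|\bu\|\le D+o(1)$. Hence $t_1>0$ and $v_1>0$. Also $t_1<\infty$, since $x$ grows without bound under~\eqref{relay}.

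For $0<t\le t_1$, integrate $\bu+\bd=\bL(v,\dot v)$ and take the component along $J\be$. By~\eqref{trigger}, $jv\le(\bar U+D)t$. Therefore
\[
j\dot v=(1+\beta)\frac{jv}{t}\le H:=(1+\beta)(\bar U+D),
\]
and $jv^2\le2Hx\le2\pi cH$. By~\eqref{orth} and~\eqref{relaycond},
\[
\|\bL(v,\dot v)\|\le(1+2\pi c)H<U-D .
\]
So $\|\bu\|<U$ up to $t_1$, and Theorem~\ref{th:surface}(iii) gives the same afterwards. The sliding trajectory is thus a solution.

Any other solution agrees with it up to the time $t^*$ at which that solution leaves the surface. If $t^*<t_1$, the strict inequality above persists just after $t^*$ by continuity. If $t^*\ge t_1$, Theorem~\ref{th:surface}(iii) applies. In both cases~\eqref{Vdot} holds just after $t^*$, because $\bDel\to\bz$ as $t\downarrow t^*$. Hence no solution leaves the surface. The remaining conclusions follow from Theorem~\ref{th:surface}(i) and Lemma~\ref{lem:brake}.
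\end{proof}

\section{Example}

We evaluate the bounds of Theorem~\ref{th:main} for the spacecraft of~\cite{source}; no simulation is involved. There $J=\operatorname{diag}(114,86,87)\ \mathrm{kg\,m^2}$, and the disturbance norm is below $D=0.012\ \mathrm{N\,m}$. We take $U=30\ \mathrm{N\,m}$, $\gamma=1\ \mathrm{kg\,m^2}$ and $c=\bar c$. The matrix $J$ is used only to evaluate the time bound.

In Scenario~A of~\cite{source}, $\theta_0\approx1.432$ rad. From rest, the spacecraft turns through exactly $\theta_0$ and stops within $17.6$ s. From the same attitude, the maneuver is unwinding-free for every initial angular velocity with $E_0\le25.6$ J.

In Scenario~B, the shorter rotation has $\theta_0\approx2.780$ rad, and the corresponding figures are $24.5$ s and $5.4$ J. These time bounds are longer than the roughly $6$ s observed in the simulations of~\cite{source}, where the inertia is known and no torque limit is imposed.

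\section{Conclusion}

With exact measurements and known torque bounds $U>D$, a sliding mode law can perform every rest-to-rest maneuver along a shortest path without any information on the inertia. The same law avoids unwinding whenever $\theta_0+2E_0/(U-D)\le\pi$, and this condition cannot be relaxed in the worst case. The exact statements hold for equivalent-control solutions, and for the Filippov solutions of a modified law when $U>3D$. We have not determined whether an exact relay law exists for $D<U\le3D$, or whether~\eqref{goal} is the best worst-case bound when $B>\pi$ and $\theta_0<\pi$. Measurement noise, actuator dynamics and moving targets are not treated.

\end{document}
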